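\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\eps{\varepsilon}
\def\Id{\mathrm{Id}}

\title[Efficient estimators for general time steps]{Efficient estimators of double exponential Ornstein--Uhlenbeck processes and the sharp range of time steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Double exponential Ornstein--Uhlenbeck process, discrete time observation, local asymptotic normality, efficiency, exact recovery, sharp threshold}

\begin{document}

\begin{abstract}
A double exponential Ornstein--Uhlenbeck process with mean reversion rate $\theta$ and jump rate $\lambda$ is observed $n$ times with a step $h_n$, which may tend to zero, stay fixed or tend to infinity. We construct one estimator of all five identifiable parameters. It is consistent when $nh_n\to\infty$ and $ne^{-\min(\lambda,2\theta)h_n}\to\infty$, and both conditions are necessary for any estimator. In this range, if $ne^{-\lambda h_n}\to\infty$, it finds $\theta$ exactly with probability tending to one and is asymptotically normal and efficient for the other four parameters. If $ne^{-\lambda h_n}\to0$, it is asymptotically normal and efficient for all five, with rate $\sqrt n\,h_ne^{-\theta h_n}$ for $\theta$. This improves the results of Hu and Sharma, which require a fixed step, a known jump rate and a uniqueness hypothesis.
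\end{abstract}

\maketitle

\section{Introduction}

We work on a probability space $(\Omega,\mathcal F,\PP)$ and write $\EE$ for expectation. Take a Poisson process $N$ of rate $\lambda>0$ and, independently of it, i.i.d.\ random variables $Y_1,Y_2,\dots$ with density
\begin{equation}
f_Y(y)=p\eta e^{-\eta y}\mathbf 1_{y\ge0}+q\varphi e^{\varphi y}\mathbf 1_{y<0},
\qquad \eta,\varphi>0,\quad 0<p=1-q<1 .
\end{equation}
With $Z_t=\sum_{i\le N_t}Y_i$ and $\theta,\sigma>0$, the double exponential Ornstein--Uhlenbeck process is the solution of
\begin{equation}
dX_t=-\theta X_t\,dt+\sigma\,dZ_t,\qquad X_0=x_0\in\RR .
\end{equation}
Its law depends on $\sigma,\eta,\varphi$ only through $\rho=\sigma/\eta$ and $\xi=\sigma/\varphi$. So at most five parameters, $\theta,\lambda,p,\rho,\xi$, can be identified. We estimate them from $X_0,X_h,\dots,X_{nh}$, where $h=h_n>0$ is known.

Hu and Sharma \cite{HS} study this problem for fixed $h$ and $\lambda=\sigma=1$. They define moment estimators and prove strong consistency and asymptotic normality at rate $\sqrt n$, provided that a certain scalar equation has a unique root depending continuously on the data (Theorems 3.1 and 4.2 of the arXiv version). Remark \ref{r.HS} shows that this proviso is always met in large samples. Our main concern is what can be achieved when $\lambda$ is unknown and $h_n$ is arbitrary.

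We construct an estimator which is consistent at every parameter for which
\begin{equation}\label{e.range}
nh_n\to\infty\qquad\text{and}\qquad ne^{-\min(\lambda,2\theta)h_n}\to\infty
\end{equation}
(Theorem \ref{t.cons}). If \eqref{e.range} fails at a parameter, then no estimator is consistent throughout any neighbourhood of it (Theorem \ref{t.lower}). Within \eqref{e.range} there are two regimes, and the estimator does not need to know which one holds (Theorem \ref{t.clt}).
\begin{itemize}
\item[(A)] $nh_n\to\infty$ and $ne^{-\lambda h_n}\to\infty$. Then $\theta$ is found exactly with probability tending to one. The other four parameters are estimated efficiently, at rate $\sqrt{n\min(h_n,1)}$. This regime contains every fixed step.
\item[(B)] $ne^{-\lambda h_n}\to0$ and $ne^{-2\theta h_n}\to\infty$. Exact recovery is now impossible. The model is locally asymptotically normal in all five parameters and the estimator is efficient. The rate for $\theta$ is $\sqrt n\,h_ne^{-\theta h_n}$.
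\end{itemize}
On the border between (A) and (B), where $ne^{-\lambda h_n}$ is of order one, we prove consistency but give no limit law. Exact recovery presupposes data without rounding or noise.

Several ingredients are known. An interval without jumps reveals the autoregressive coefficient. This observation goes back to Gaver and Lewis \cite{GL}. It is used for one-sided jumps by Valdivieso, Schoutens and Tuerlinckx \cite{VST} and for two-sided jumps by Lu \cite[Remark 3.6]{Lu}, who then maximize the likelihood numerically. Zhang, Zhang and Sun \cite{ZZS} obtain likelihood asymptotics in the one-sided exponential case. We also use a mixture representation of the transition law, found in Cufaro Petroni and Sabino \cite{CS}, and Le Cam's one-step method \cite{LY}. The question of efficiency across time scales comes from Duval and Hoffmann \cite{DH}, who answer it by a one-step correction for the intensity of a compound Poisson process with jumps $\pm1$. Kurisu \cite{Ku} uses growing steps for nonparametric inference on the L\'evy measure of an Ornstein--Uhlenbeck process. To our knowledge, the threshold \eqref{e.range}, regime (B) and efficiency throughout regime (A) are new.

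Section 2 collects estimates on the transition law that are uniform in the step. Section 3 constructs the estimator and proves consistency. Section 4 gives its limit law and efficiency, and Section 5 shows that the conditions on $h_n$ are necessary. Two computations are left to the appendix.

\section{Preliminaries}

Put
\[
a=e^{-\theta h},\quad b=1-a,\quad \alpha=\frac{p\lambda}\theta,\quad \beta=\frac{q\lambda}\theta,\quad
\gamma=\alpha+\beta,\quad \Theta=(\alpha,\beta,\rho,\xi).
\]
We use $(\theta,\Theta)\in(0,\infty)^5$ as the parameter, so that $\lambda=\gamma\theta$ and $p=\alpha/\gamma$. Note that $a^\gamma=e^{-\lambda h}$, and that $nh_n\to\infty$ if and only if $nb_n\to\infty$. Unless stated otherwise, the positive constants $c,C$ are independent of $a$ and uniform for $\Theta$ in compact subsets of $(0,\infty)^4$.

\subsection{The sampled process}
The observations $U_j=X_{jh}$ satisfy
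\begin{equation}
U_j=aU_{j-1}+\eps_j,\qquad \eps_j=\sigma\int_{(j-1)h}^{jh}e^{-\theta(jh-s)}\,dZ_s ,
\end{equation}
and the $\eps_j$ are i.i.d. Let $M(z)=(1-\rho z)^{-\alpha}(1+\xi z)^{-\beta}$ for $-1/\xi<\Re z<1/\rho$. Then
\begin{equation}\label{e.mgf}
\EE e^{z\eps}=\exp\Big[\lambda\int_0^h\Big(\frac p{1-\rho ze^{-\theta s}}+\frac q{1+\xi ze^{-\theta s}}-1\Big)ds\Big]=\frac{M(z)}{M(az)} .
\end{equation}
Call this law $Q_{a,\Theta}$. We allow $a=0$, which gives the invariant law, a difference of two independent gamma variables. The $k$th cumulant of $Q_{a,\Theta}$ is
\begin{equation}\label{e.cum}
(k-1)!\,(1-a^k)\kappa_k,\qquad\text{where }\ \kappa_k=\alpha\rho^k+\beta(-\xi)^k .
\end{equation}
In particular every moment of $\eps$ of positive integer order is $O(b)$. Since $U_j-a^jx_0$ has law $Q_{a^j,\Theta}$ for $j\ge1$, there is a locally uniform $\delta_0>0$ with
\begin{equation}\label{e.exp}
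\sup_j\EE e^{\delta_0|U_j|}\le C .
\end{equation}
Along parameters $(a_n,\Theta_n)\to(0,\Theta)$, we have $U_j-\eps_j\to0$ in $L^2$ uniformly in $j\ge1$. Chebyshev's inequality for the $\eps_j$ then gives
\begin{equation}\label{e.lln}
\frac1n\sum_{j=1}^nU_{j-1}\to\kappa_1,\qquad \frac1n\sum_{j=1}^n(U_{j-1}-\kappa_1)^2\to\kappa_2\qquad\text{in probability.}
\end{equation}

The map $\Theta\mapsto\kappa=(\kappa_1,\dots,\kappa_4)$ can be inverted by Prony's classical method. Direct expansion gives $\kappa_2^2-\kappa_1\kappa_3=\alpha\beta\rho\xi(\rho+\xi)^2>0$ and shows that $\rho$ and $-\xi$ are the two roots of
\begin{equation}\label{e.prony}
(\kappa_2^2-\kappa_1\kappa_3)z^2+(\kappa_1\kappa_4-\kappa_2\kappa_3)z-(\kappa_2\kappa_4-\kappa_3^2)=0 .
\end{equation}
Moreover
\begin{equation}\label{e.prony2}
\alpha=\frac{\kappa_2+\xi\kappa_1}{\rho(\rho+\xi)},\qquad \beta=\frac{\kappa_2-\rho\kappa_1}{\xi(\rho+\xi)} .
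\end{equation}
These formulas give a smooth left inverse near each $\kappa(\Theta)$. Hence $\Theta\mapsto\kappa$ is a diffeomorphism onto an open set.

\subsection{The score, uniformly in the step}
Write $\eps=\eps^+-\eps^-$, where the independent variables $\eps^\pm\ge0$ collect the positive and the negative jumps. Their laws are $a^\alpha\delta_{\{0\}}+g^+(x)dx$ and $a^\beta\delta_{\{0\}}+g^-(x)dx$. The next lemma is proved in the appendix.

\begin{lemma}\label{l.g}
For $0\le a<1$ and $x>0$,
\[
cb\min(1,x^{\alpha-1})e^{-x/\rho}\le g^+(x)\le Cb(1+x^{\alpha-1})e^{-x/\rho}.
\]
The function $\log g^+(x)$ is smooth in $(\alpha,\rho)$, and its first and second derivatives in these variables are bounded by $C(1+x+|\log x|)$. The same holds for $g^-$ with $(\beta,\xi)$.
\end{lemma}

Thus $Q_{a,\Theta}=a^\gamma\delta_{\{0\}}+f_{a,\Theta}(y)dy$, where
\begin{equation}\label{e.f}
f_{a,\Theta}(y)=a^\beta g^+(y)+\int_0^\infty g^+(y+x)g^-(x)\,dx>0\qquad(y>0),
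\end{equation}
and symmetrically for $y<0$. Let $\nu$ be Lebesgue measure plus a unit mass at $0$. The $\nu$-density $\psi_{a,\Theta}$ of $Q_{a,\Theta}$ equals $a^\gamma$ at $0$ and $f_{a,\Theta}$ elsewhere. Define
\[
\ell_{a,\Theta}=\nabla_\Theta\log\psi_{a,\Theta},\qquad I_a(\Theta)=\int\ell_{a,\Theta}\ell_{a,\Theta}^T\,dQ_{a,\Theta},
\]
with $\ell_{0,\Theta}(0)=0$.

\begin{proposition}\label{p.score}
For $0\le a<1$ we have $\EE\ell_{a,\Theta}(\eps)=0$, $\EE|\ell_{a,\Theta}(\eps)|^4\le Cb$ and $cb\,\Id\le I_a(\Theta)\le Cb\,\Id$. For $\Theta$ and $\Theta+u$ in a compact convex set, $|I_a(\Theta+u)-I_a(\Theta)|\le Cb|u|$ and
\begin{equation}\label{e.dqm}
\int\Big(\sqrt{\psi_{a,\Theta+u}}-\sqrt{\psi_{a,\Theta}}-\tfrac12u^T\ell_{a,\Theta}\sqrt{\psi_{a,\Theta}}\Big)^2d\nu\le Cb|u|^4 .
\end{equation}
\end{proposition}

\begin{proof}
Let $S$ and $\dot S$ be the gradient and the Hessian in $\Theta$ of the log density of the pair $(\eps^+,\eps^-)$. At the atom of $\eps^+$ its log density is $\alpha\log a$, and $a^\alpha|\log a|^k\le Cb$ for $k=2,4$. The same holds for $\eps^-$. With Lemma \ref{l.g} this gives
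\[
\EE\big(|S|^2+|S|^4+|\dot S|^2\big)\le Cb .
\]
The bounds of that lemma justify differentiating under the integral sign, both in \eqref{e.f} and in moments of $\eps$. Hence $\EE\ell=0$ and
\[
\ell(\eps)=\EE[S\mid\eps],\qquad (\nabla^2\psi/\psi)(\eps)=\EE[SS^T+\dot S\mid\eps].
\]
By Jensen's inequality, $\EE|\ell|^2+\EE|\ell|^4\le Cb$. Since
\[
\nabla^2\sqrt\psi=\sqrt\psi\,\big(\tfrac12\nabla^2\psi/\psi-\tfrac14\ell\ell^T\big),
\]
both $\nabla\sqrt\psi$ and $\nabla^2\sqrt\psi$ have $L^2(\nu)$ norm at most $C\sqrt b$. Taylor's formula gives \eqref{e.dqm}. It also gives the Lipschitz bound, because $I_a=4\int\nabla\sqrt\psi\,(\nabla\sqrt\psi)^Td\nu$.

For the lower bound let $T=(\eps,\eps^2,\eps^3,\eps^4)^T$. By \eqref{e.cum}, the matrix $\EE[T\ell^T]=\nabla_\Theta\EE T$ is a product of three factors. The first is the Jacobian of moments with respect to cumulants, which is bounded and triangular with unit diagonal. The second is $\operatorname{diag}((k-1)!(1-a^k))$, and the third is the invertible matrix $\nabla_\Theta\kappa$. Therefore
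\[
cb^2|u|^2\le|\EE[T\ell^Tu]|^2\le\EE|T|^2\;u^TI_au\le Cb\,u^TI_au .\qedhere
\]
\end{proof}

\subsection{Long steps}
Write $\pi=\pi_\Theta=f_{0,\Theta}$ for the invariant density. Given $U_{j-1}=x$, the law of $U_j$ consists of an atom of mass $a^\gamma$ at $ax$ and a part with density
\[
k_{a,\Theta}(x,y)=f_{a,\Theta}(y-ax).
\]
Suppose $\gamma>2$. By Fourier inversion, $\pi_\Theta(y)$ and $\pi_\Theta'(y)$ are continuous in $(\Theta,y)$, and $\pi_\Theta>0$ by the convolution formula. The function $s_\Theta=-\pi_\Theta'/\pi_\Theta$ is bounded, locally uniformly in $\Theta$. This is clear on $[-1,1]$. Elsewhere it follows from \eqref{e.f}, because a gamma density $g$ satisfies $|g'|\le Cg$ on $[1,\infty)$. So $\int s_\Theta\pi_\Theta=0$, and
\[
J(\Theta)=\int s_\Theta^2\,\pi_\Theta\,dy
\]
is positive and continuous on $\{\gamma>2\}$. We put $s_{a,\Theta}=s_\Theta-\int s_\Theta\,dQ_{a,\Theta}$.

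The next proposition, also proved in the appendix, is the source of the exponent in \eqref{e.range}, since $a^{\min(\gamma,2)}=e^{-\min(\lambda,2\theta)h}$.

\begin{proposition}\label{p.long}
Fix $\Theta$ and $\delta>0$, and let the constants depend on them.
\begin{itemize}
\item[(i)] For all sufficiently small $a$ and all $x\in\RR$,
\[
\int\Big(\sqrt{k_{a,\Theta}(x,y)}-\sqrt{\pi(y)}\Big)^2dy\le Ce^{\delta|x|}a^{\min(\gamma,2)} .
\]
\item[(ii)] Suppose that $\gamma>2$, $na_n^\gamma\to0$, $na_n^2\to\infty$ and $\Theta_n\to\Theta$. Let $\sqrt n(a_n'-a_n)\to v_0\in\RR$ and
\[
D_n=\sqrt n\Big(\sqrt{k_{a_n',\Theta_n}}-\sqrt{k_{a_n,\Theta_n}}\Big).
\]
Then $\|D_n(x,\cdot)\|_{L^2}^2\le C(1+v_0^2)e^{\delta|x|}$ for all large $n$ and all $x$. If $x_n\to x$, then $D_n(x_n,\cdot)\to\frac12v_0(x-\kappa_1)s_\Theta\sqrt\pi$ in $L^2(\RR)$.
\end{itemize}
\end{proposition}

\begin{corollary}\label{c.cont}
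If $(a_n,\Theta_n)\to(0,\Theta)$ and $x_n$ is bounded, then $\sqrt{k_{a_n,\Theta_n}(x_n,\cdot)}\to\sqrt\pi$ in $L^2(\RR)$ and $I_{a_n}(\Theta_n)\to I_0(\Theta)$.
\end{corollary}

\begin{proof}
The first claim follows from part (i) and Proposition \ref{p.score}. By \eqref{e.dqm},
\[
4\big\|\sqrt{\psi_{a,\Theta+u}}-\sqrt{\psi_{a,\Theta}}\big\|_{L^2(\nu)}^2=u^TI_a(\Theta)u+O(|u|^3)
\]
uniformly in $a\in[0,1)$. The left side is continuous at $a=0$, by part (i) with $x=0$. So $\limsup_{a\to0}|u^T(I_a-I_0)u|\le C|u|^3$ for small $u$, and homogeneity gives $I_a(\Theta)\to I_0(\Theta)$. The Lipschitz bound in $\Theta$ finishes the proof.
\end{proof}

\section{Estimation of the parameters $\theta$, $\lambda$, $p$, $\rho$ and $\xi$}

Let $n\ge4$. The estimator is built in three steps.

\smallskip
\emph{Step 1: the coefficient $a$.} Let $\mathcal T_n$ be the event that two of the ratios $U_j/U_{j-1}$, with $1\le j\le n$ and $U_{j-1}\ne0$, have the same value in $(0,1)$. On $\mathcal T_n$ let $\tilde a$ be the smallest such value. Otherwise compute the least squares slope
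\[
\check a=\frac{\sum_{j=1}^n(U_{j-1}-\bar U)U_j}{\sum_{j=1}^n(U_{j-1}-\bar U)^2},\qquad \bar U=\frac1n\sum_{j=1}^nU_{j-1}
\]
(with $0/0=0$), and let $\tilde a$ be a nearest point of $n^{-1/2}\mathbb Z\cap(0,\frac12]$. Put $\tilde b=1-\tilde a$ and $\tilde\eps_j=U_j-\tilde aU_{j-1}$.

\smallskip
\emph{Step 2: moments.} For $k\le4$ divide the $k$th cumulant of the empirical law of the $\tilde\eps_j$ by $(k-1)!(1-\tilde a^k)$. Insert the result for $\kappa$ in \eqref{e.prony} and \eqref{e.prony2}. If it lies outside the range of $\kappa$, take $(1,1,1,1)$ as the solution. Round each coordinate up to a multiple of $(n\tilde b)^{-1/2}$ and call the outcome $\tilde\Theta$.

\smallskip
\emph{Step 3: one scoring step.} Let
\[
d=\frac1nI_{\tilde a}(\tilde\Theta)^{-1}\sum_{j=1}^n\ell_{\tilde a,\tilde\Theta}(\tilde\eps_j).
\]
Set $\hat\Theta_n=\tilde\Theta+d$ if this vector has positive coordinates and $|d|\le(n\tilde b)^{-1/4}$. Otherwise set $\hat\Theta_n=\tilde\Theta$. If $\mathcal T_n$ does not occur and $\tilde\alpha+\tilde\beta>2$, also compute
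\[
d_0=\frac1{n\,\kappa_2(\tilde\Theta)J(\tilde\Theta)}\sum_{j=1}^n\big(U_{j-1}-\kappa_1(\tilde\Theta)\big)s_{\tilde a,\tilde\Theta}(\tilde\eps_j),
\]
and set $\hat a=\tilde a+d_0$ if $|d_0|\le\tilde a/2$. In every other case set $\hat a=\tilde a$. Finally put
\begin{equation}
\hat\theta_n=-\frac{\log\hat a}h,\qquad \hat\lambda_n=\hat\theta_n(\hat\alpha_n+\hat\beta_n),\qquad \hat p_n=\frac{\hat\alpha_n}{\hat\alpha_n+\hat\beta_n}.
\end{equation}
Under the normalization $\sigma=1$, take $\hat\eta_n=1/\hat\rho_n$ and $\hat\varphi_n=1/\hat\xi_n$.

\begin{lemma}\label{l.pre}
\begin{itemize}
\item[(i)] Almost surely $\tilde a=a$ on $\mathcal T_n$. Moreover $\PP(\mathcal T_n)\to1$ under \textup{(A)} and $\PP(\mathcal T_n)\to0$ under \textup{(B)}.
\item[(ii)] If $h_n\to\infty$, then $\tilde a-a_n=O_\PP(n^{-1/2})$.
\item[(iii)] If $nh_n\to\infty$, then $\tilde b/b_n\to1$ in probability and $\tilde\Theta-\Theta=O_\PP((nb_n)^{-1/2})$.
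\end{itemize}
\end{lemma}

\begin{proof}
(i) Given the past, with $U_{j-1}\ne0$, the law of $U_j/U_{j-1}=a+\eps_j/U_{j-1}$ has its only atom at $a$. Hence almost surely no other value is repeated, and $\mathcal T_n$ occurs exactly when $\eps_j=0\ne U_{j-1}$ for two indices. So $\PP(\mathcal T_n)\le na^\gamma$. After the first jump all observations are almost surely nonzero, which gives
\[
\PP(\mathcal T_n^c)\le e^{-\lambda h\lfloor n/2\rfloor}+\PP\big(\mathrm{Bin}(\lceil n/2\rceil,a^\gamma)\le1\big).
\]
Both terms tend to zero under (A).

(ii) We have
\[
\check a-a=\frac{\sum_j(U_{j-1}-\bar U)(\eps_j-\EE\eps)}{\sum_j(U_{j-1}-\bar U)^2}.
\]
The martingales $\sum_jU_{j-1}(\eps_j-\EE\eps)$ and $\sum_j(\eps_j-\EE\eps)$ have variance $O(n)$, so \eqref{e.lln} gives $\check a-a=O_\PP(n^{-1/2})$. For large $n$, off $\mathcal T_n$, we have $|\tilde a-a|\le2|\check a-a|+n^{-1/2}$.

(iii) The first four empirical moments of the $\eps_j$ have errors $O_\PP(\sqrt{b/n})$, since $\EE\eps^{2k}\le Cb$. The same is then true of the empirical cumulants. Division by $1-a^k\ge b$ and smoothness of $\kappa^{-1}$ prove the claim when $\tilde a$ is replaced by $a$. Passing to subsequences, we may assume that $h_n$ is bounded or tends to infinity. In the first case $\PP(\tilde a=a)\to1$ by (i). In the second case $b\to1$. By (ii) and \eqref{e.exp}, replacing $a$ by $\tilde a$ then changes the empirical moments and the divisors by $O_\PP(n^{-1/2})$.
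\end{proof}

This leads to the consistency theorem.

\begin{theorem}\label{t.cons}
Let $x_0\in\RR$ and $(\theta,\Theta)\in(0,\infty)^5$.
\begin{itemize}
\item[(i)] If $nh_n\to\infty$, then $\hat\Theta_n\to\Theta$ in probability. Under \eqref{e.range},
\[
(\hat\theta_n,\hat\lambda_n,\hat p_n,\hat\rho_n,\hat\xi_n)\to(\theta,\lambda,p,\rho,\xi)\quad\text{in probability.}
\]
\item[(ii)] If $h$ is fixed, this convergence is almost sure, and almost surely $\hat\theta_n=\theta$ for all large $n$.
\item[(iii)] If $x_0\ne0$, then for all $n\ge4$ and $h>0$,
\[
\PP(\hat\theta_n\ne\theta)\le(1-e^{-\lambda h})^{n-1}\big(1+(n-1)e^{-\lambda h}\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $|\hat\Theta_n-\tilde\Theta|\le(n\tilde b)^{-1/4}$, the first claim follows from Lemma \ref{l.pre}(iii). For the second we may assume that $ne^{-\lambda h_n}$ tends to infinity or is bounded. In the first case $\PP(\hat\theta_n=\theta)\to1$. In the second case $h_n\to\infty$, and \eqref{e.range} forces $na_n^2\to\infty$. So $\tilde a/a_n\to1$ in probability. As $\frac12\le\hat a/\tilde a\le\frac32$, we get $\hat\theta_n-\theta=O_\PP(1/h_n)$.

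(ii) The events $\mathcal T_n$ increase to an event of probability one. So eventually $\hat a=\tilde a=a$ and $\tilde\eps_j=\eps_j$ for all $j$. The strong law of large numbers gives $\tilde\Theta\to\Theta$, and hence $\hat\Theta_n\to\Theta$.

(iii) Here all $U_j$ are almost surely nonzero, so $\PP(\mathcal T_n^c)=\PP(\mathrm{Bin}(n,e^{-\lambda h})\le1)$.
\end{proof}

\begin{remark}\label{r.HS}
The uniqueness hypothesis of \cite{HS} can also be removed for the estimators defined there. They solve $p\rho^k+q(-\xi)^k=m_k$ for $k=1,2,3$, where the statistics $m_k$ (called $f_k$ in \cite{HS}) converge almost surely to the true values of the left sides. Thus $V=m_2-m_1^2\to pq(\rho+\xi)^2>0$. After division by $p^2q^2$, their equation for $p$ reads
\[
p\big(m_1+\sqrt{Vq/p}\big)^3+q\big(m_1-\sqrt{Vp/q}\big)^3=m_3 .
\]
Expanding the cubes gives $(1-2p)/\sqrt{pq}=\chi$, where $\chi=(m_3-m_1^3-3m_1V)V^{-3/2}$. Whenever $V>0$, the only root in $(0,1)$ is $p=\frac12(1-\chi/\sqrt{4+\chi^2})$, which is smooth in the data.
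\end{remark}

\section{Joint asymptotic behavior and efficiency of the estimators}

We begin with a version of a lemma of Swensen \cite{Sw}. Let $P_n,P_n'$ be the laws of two Markov chains $(U_0,\dots,U_n)$ with the same starting point, and let $\EE_{j-1}$ be conditional expectation under $P_n$ given $U_0,\dots,U_{j-1}$. Take the Lebesgue decomposition of the $j$th transition law of $P_n'$ with respect to that of $P_n$. Let $(1+W_j)^2$, with $W_j\ge-1$, be the density at $U_j$, and let $\varsigma_j$ be the singular mass. Then $dP_n'/dP_n=\prod_j(1+W_j)^2$.

\begin{lemma}\label{l.lan}
Let $\zeta_j=\zeta_{n,j}$ be martingale differences under $P_n$. Suppose that, under $P_n$,
\[
\sum_j\EE\Big[(W_j-\tfrac12\zeta_j)^2+\varsigma_j+\zeta_j^4\Big]\to0,\qquad \sum_j\EE_{j-1}\zeta_j^2\to V\ \text{ in probability,}
\]
where $V$ is a constant. Then $\sum_j\zeta_j\xrightarrow{d}\mathcal N(0,V)$ and $\log(dP_n'/dP_n)=\sum_j\zeta_j-V/2+o_\PP(1)$.
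\end{lemma}

\begin{proof}
The first claim is the martingale central limit theorem under Lyapunov's condition. The fourth moment condition also gives $\sum\zeta_j^2\to V$ and $\max|\zeta_j|\to0$ in probability. Hence $\sum W_j^2$ and $\sum\EE_{j-1}W_j^2$ tend to $V/4$, and $\max|W_j|\to0$. The martingale $\sum(2W_j-\zeta_j-2\EE_{j-1}W_j)$ tends to zero in $L^2$, and $2\EE_{j-1}W_j=-\EE_{j-1}W_j^2-\varsigma_j$. So $2\sum W_j=\sum\zeta_j-V/4+o_\PP(1)$. Finally, $2\sum\log(1+W_j)=2\sum W_j-\sum W_j^2+o_\PP(1)$.
\end{proof}

We now define local models around the true parameter. In both regimes $P_{n,\tau}$ is the law of the data under the parameter $(a',\Theta')$ given below, and $\eps_j'=U_j-a'U_{j-1}$.

Under (A), for $\tau\in\RR^4$, let $(a',\Theta')=(a_n,\Theta+\tau/\sqrt{nb_n})$ and
\[
\Delta_n(\tau)=\frac1{\sqrt{nb_n}}\sum_{j=1}^n\ell_{a',\Theta'}(\eps_j'),\qquad K_n=\frac{I_{a_n}(\Theta)}{b_n}.
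\]
Under (B) we have $a_n\to0$ and $\gamma>2$. For $\tau\in\RR^5$, let $(a',\Theta')=(a_n,\Theta)+\tau/\sqrt n$ and
\[
\Delta_n(\tau)=\frac1{\sqrt n}\sum_{j=1}^n
\begin{pmatrix}(U_{j-1}-\kappa_1(\Theta'))\,s_{a',\Theta'}(\eps_j')\\ \ell_{a',\Theta'}(\eps_j')\end{pmatrix},
\qquad K_n=\begin{pmatrix}\kappa_2J(\Theta)&0\\0&I_0(\Theta)\end{pmatrix}.
\]
In both cases $K_n$ and $K_n^{-1}$ are bounded.

\begin{proposition}\label{p.lan}
Assume \textup{(A)} or \textup{(B)}, and let $\tau_n,v_n$ be bounded sequences. Under $P_{n,\tau_n}$ we have $K_n^{-1/2}\Delta_n(\tau_n)\xrightarrow{d}\mathcal N(0,\Id)$ and
\begin{equation}\label{e.lan}
\log\frac{dP_{n,\tau_n+v_n}}{dP_{n,\tau_n}}=v_n^T\Delta_n(\tau_n)-\tfrac12v_n^TK_nv_n+o_\PP(1).
\end{equation}
\end{proposition}

\begin{proof}
We may assume $v_n\to v$ and $K_n\to K$. Let $\zeta_j$ be the $j$th summand of $v_n^T\Delta_n(\tau_n)$. These are martingale differences. By the Cram\'er--Wold device it is enough to check the hypotheses of Lemma \ref{l.lan} with $V=v^TKv$.

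\emph{Regime (A).} The transition laws are equivalent, so $\varsigma_j=0$. By Proposition \ref{p.score}, both $\sum\EE(W_j-\zeta_j/2)^2$ and $\sum\EE\zeta_j^4$ are at most $Cnb_n/(nb_n)^2\to0$. Its Lipschitz bound gives $\sum\EE_{j-1}\zeta_j^2\to v^TKv$.

\emph{Regime (B).} Write $(a,\Theta_n)$ and $(a',\Theta_n')$ for the parameters belonging to $\tau_n$ and $\tau_n+v_n$. Write $v_n=(v_{0,n},u_n)$ and $v=(v_0,u)$. Since $s_{a,\Theta_n}$ is bounded, \eqref{e.exp} and Proposition \ref{p.score} give $\EE\zeta_j^4\le C/n^2$. By Corollary \ref{c.cont} and bounded convergence,
\[
\int s_{\Theta_n}\,dQ_{a,\Theta_n}\to0,\qquad \int s_{a,\Theta_n}^2\,dQ_{a,\Theta_n}\to J(\Theta),\qquad I_a(\Theta_n)\to I_0(\Theta).
\]
The cross term in $\sum\EE_{j-1}\zeta_j^2$ is a bounded multiple of $n^{-1}\sum(U_{j-1}-\kappa_1(\Theta_n))$. So \eqref{e.lln} gives $\sum\EE_{j-1}\zeta_j^2\to v_0^2\kappa_2J+u^TI_0u$.

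Next consider the atoms. Since $na_n^2\to\infty$, we have $a\sim a'\sim a_n$ and $|\log a_n|=O(\log n)$. The exponents of the two atoms differ from $\gamma$ by $O(n^{-1/2})$, so both atoms have mass $a_n^\gamma(1+o(1))=o(1/n)$. It follows that $\sum\EE\varsigma_j\to0$ and $\sum\EE[W_j^2;\eps_j=0]\to0$. By the Cauchy--Schwarz inequality, $\sum\EE[\zeta_j^2;\eps_j=0]\le Ca_n^{\gamma/2}\to0$.

The rest of $\sum\EE(W_j-\zeta_j/2)^2$ comes from $\{\eps_j\ne0\}$. Split $\sqrt{k_{a',\Theta_n'}}-\sqrt{k_{a,\Theta_n}}$ at the intermediate parameter $(a,\Theta_n')$, and apply \eqref{e.dqm} to the change in $\Theta$. This bounds the rest by $C/n+2n^{-1}\sum_j\EE R_n(U_{j-1})$, where
\[
R_n(x)=\Big\|D_n(x,\cdot)-\tfrac12v_{0,n}(x-\kappa_1(\Theta_n))\,s_{a,\Theta_n}(\cdot-ax)\sqrt{k_{a,\Theta_n}(x,\cdot)}\Big\|_{L^2}^2
\]
and $D_n=\sqrt n(\sqrt{k_{a',\Theta_n'}}-\sqrt{k_{a,\Theta_n'}})$. Along any $x_n\to x$, both terms inside the norm converge to $\frac12v_0(x-\kappa_1)s_\Theta\sqrt\pi$, by Proposition \ref{p.long}(ii) and Corollary \ref{c.cont}. So $R_n\to0$ locally uniformly. Also $R_n(x)\le Ce^{\delta_0|x|/2}$ for large $n$. By \eqref{e.exp}, $\sup_j\EE R_n(U_{j-1})\to0$.
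\end{proof}

Write an estimator in the local coordinates as $\hat\tau_n$. As usual, we call it \emph{efficient} if
\begin{equation}\label{e.eff}
\hat\tau_n=K_n^{-1}\Delta_n(0)+o_\PP(1)\qquad\text{under }P_{n,0}.
\end{equation}
Given \eqref{e.lan}, this has the following standard meaning \cite{LY,vdV}. Along any subsequence with $K_n\to K$, an efficient estimator is regular: $\hat\tau_n-\tau$ has the same limit law under every $P_{n,\tau}$, namely $\mathcal N(0,K^{-1})$. By H\'ajek's convolution theorem, the limit law of every regular estimator is $\mathcal N(0,K^{-1})$ convolved with some probability measure. Under (A) this bound applies even to estimators that are given $\theta$.

\begin{theorem}\label{t.clt}
Let $x_0\in\RR$ and $(\theta,\Theta)\in(0,\infty)^5$.
\begin{itemize}
\item[(A)] If $nh_n\to\infty$ and $ne^{-\lambda h_n}\to\infty$, then $\PP(\hat\theta_n=\theta)\to1$, the estimator $\hat\Theta_n$ is efficient, and
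\[
\big(nI_{a_n}(\Theta)\big)^{1/2}(\hat\Theta_n-\Theta)\xrightarrow{d}\mathcal N(0,\Id).
\]
\item[(B)] If $ne^{-\lambda h_n}\to0$ and $ne^{-2\theta h_n}\to\infty$, then $(\hat\theta_n,\hat\Theta_n)$ is efficient, and
\[
\sqrt n\begin{pmatrix}h_ne^{-\theta h_n}(\hat\theta_n-\theta)\\ \hat\Theta_n-\Theta\end{pmatrix}
\xrightarrow{d}\mathcal N\left(0,\begin{pmatrix}(\kappa_2J(\Theta))^{-1}&0\\0&I_0(\Theta)^{-1}\end{pmatrix}\right).
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{p.lan} and Le Cam's first lemma, $P_{n,\tau_n}$ and $P_{n,0}$ are mutually contiguous for bounded $\tau_n$. So for fixed $v$, with probability tending to one,
\[
\log\frac{dP_{n,\tau_n+v}}{dP_{n,0}}=\log\frac{dP_{n,\tau_n+v}}{dP_{n,\tau_n}}+\log\frac{dP_{n,\tau_n}}{dP_{n,0}} .
\]
Insert \eqref{e.lan} in each term and let $v$ run through a basis. This gives
\begin{equation}\label{e.lin}
\Delta_n(\tau_n)=\Delta_n(0)-K_n\tau_n+o_\PP(1)\qquad\text{under }P_{n,0}.
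\end{equation}

By Lemma \ref{l.pre} we may work on $\mathcal T_n$ under (A), where $\hat\theta_n=\theta$, and on $\mathcal T_n^c$ under (B). Let $\tilde\tau_n$ be the local coordinate of $(\tilde a,\tilde\Theta)$. The same lemma gives $\tilde\tau_n=O_\PP(1)$. Because of the rounding, $\tilde\tau_n$ lies in a deterministic set that has $O(1)$ points in each fixed ball. A union bound therefore extends \eqref{e.lin} to $\tau_n=\tilde\tau_n$.

In local coordinates the correction of Step 3 is $\tilde K_n^{-1}\Delta_n(\tilde\tau_n)$. Here $\tilde K_n=I_{a_n}(\tilde\Theta)/b_n$ under (A), and $\tilde K_n=\operatorname{diag}(\kappa_2(\tilde\Theta)J(\tilde\Theta),I_{\tilde a}(\tilde\Theta))$ under (B). By Proposition \ref{p.score}, Corollary \ref{c.cont} and the continuity of $J$, we have $\tilde K_n-K_n\to0$ in probability. The correction is thus $O_\PP(1)$. Since $nb_n\to\infty$, and $\sqrt n\,a_n\to\infty$ under (B), it is accepted with probability tending to one. Hence
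\[
\hat\tau_n=\tilde\tau_n+\tilde K_n^{-1}\big(\Delta_n(0)-K_n\tilde\tau_n\big)+o_\PP(1)=K_n^{-1}\Delta_n(0)+o_\PP(1).
\]
This is \eqref{e.eff}, and the limit laws follow from Proposition \ref{p.lan}. Under (B) we also use $\hat a/a_n\to1$, which gives $h_na_n(\hat\theta_n-\theta)=-(\hat a-a_n)(1+o_\PP(1))$.
\end{proof}

\begin{remark}
Suppose that $h$ is fixed and $\lambda$ is known, as in \cite{HS}. Let $\iota=(1,1,0,0)^T$, $I=I_a(\Theta)$ and $\hat I=I_{\hat a}(\hat\Theta_n)$. By Theorem \ref{t.clt}(A), the projection
\[
\hat\Theta_n-\frac{\iota^T\hat\Theta_n-\lambda/\hat\theta_n}{\iota^T\hat I^{-1}\iota}\,\hat I^{-1}\iota
\]
has asymptotic covariance $I^{-1}-I^{-1}\iota\iota^TI^{-1}/(\iota^TI^{-1}\iota)$. This is the information bound under the constraint $\alpha+\beta=\lambda/\theta$, so we obtain an efficient estimator in that smaller model too.
\end{remark}

\section{Necessity of the conditions on the time step}

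In this section an estimator is any sequence of measurable functions of $(U_0,\dots,U_n)$.

\begin{theorem}\label{t.lower}
Fix $x_0\in\RR$ and a sequence $h_n>0$.
\begin{itemize}
\item[(i)] If $\liminf nh_n<\infty$ and $\Theta'\ne\Theta$, then no estimator of $\Theta$ is consistent at both $(\theta,\Theta)$ and $(\theta,\Theta')$.
\item[(ii)] If $\liminf ne^{-\min(\lambda,2\theta)h_n}<\infty$ and $\theta'>\theta$, then no estimator of $\theta$ is consistent at both $(\theta,\Theta)$ and $(\theta',\Theta)$.
\item[(iii)] For every estimator $T_n$ there is a countable set such that, for all $\theta$ outside it, all $\Theta$ and all $n$,
\[
\PP(T_n\ne\theta)\ge(1-e^{-\lambda h_n})^n .
\]
For such $\theta$, $\PP(T_n=\theta)\to1$ is possible only if $ne^{-\lambda h_n}\to\infty$.
\end{itemize}
\end{theorem}

For fixed $h$, part (iii) also shows that the exponential rate in Theorem \ref{t.cons}(iii) is optimal.

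\begin{proof}
(i) Along a subsequence, the probability of no jump in $[0,nh_n]$ is bounded below under both parameters. On that event the data are the same deterministic vector.

(ii) Pass to a subsequence on which $na_n^{\min(\gamma,2)}$ is bounded. Then $h_n\to\infty$, so $a_n'=e^{-\theta'h_n}$ satisfies $n(a_n')^{\min(\gamma,2)}\to0$. Let $P_n$ and $P_n'$ be the two laws of the data. Let $\Pi_n$ be the law under which $U_0=x_0$ and $U_1,\dots,U_n$ are i.i.d.\ with density $\pi$. Put
\[
W_j=\sqrt{\frac{k_{a_n,\Theta}(U_{j-1},U_j)}{\pi(U_j)}}-1,\qquad L_n=\prod_{j=1}^n(1+W_j)^2 ,
\]
and define $W_j'$ and $L_n'$ in the same way with $a_n'$. Discarding the atoms, we have $P_n(B)\ge\int_BL_n\,d\Pi_n$ for every event $B$, and likewise for $P_n'$.

Under $\Pi_n$ we have $2\EE_{j-1}W_j=-\EE_{j-1}W_j^2-a_n^\gamma$. Proposition \ref{p.long}(i) gives $\EE W_j^2+a_n^\gamma\le C_n/n$ with $C_n=Cna_n^{\min(\gamma,2)}$. Hence
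\begin{equation}\label{e.tight}
\EE\sum_jW_j^2\le C_n,\qquad \EE\Big|\sum_jW_j\Big|\le\sqrt{C_n}+C_n/2 .
\end{equation}
For the $W_j'$ the corresponding bounds tend to zero, so $L_n'\to1$ in $\Pi_n$-probability.

For the $W_j$ we only know that $C_n\le C_*$ for some $C_*>0$. We use the Lov\'asz local lemma \cite[Lemma 5.1.1]{AS} in the following form. Suppose that each of $n$ events has probability at most $r(1-r)^2$, where $0<r<1$, and is mutually independent of all but at most two of the others. Then with probability at least $(1-r)^n$ none of them occurs. The events $\{W_j<-\frac12\}$ have this independence property under $\Pi_n$, and each has probability at most $4C_*/n$. Taking $r=8C_*/n$ gives
\[
\Pi_n\big(\min_jW_j\ge-\tfrac12\big)\ge e^{-9C_*}\qquad\text{for large }n.
\]
On this event $\log L_n\ge2\sum W_j-2\sum W_j^2$. By \eqref{e.tight} and Markov's inequality, there is $c>0$ with $\Pi_n(L_n\ge c)\ge c$ for large $n$.

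Let $T_n$ be consistent at $(\theta',\Theta)$, and let $B_n=\{T_n<(\theta+\theta')/2\}$. Then $P_n'(B_n)\to0$, and so $\Pi_n(B_n)\to0$ because $L_n'\to1$. Therefore
\[
P_n(B_n^c)\ge c\,\Pi_n\big(\{L_n\ge c\}\cap B_n^c\big)\ge c^2-o(1),
\]
and $T_n$ is not consistent at $(\theta,\Theta)$.

(iii) For each $n$, the sets $\{T_n=\theta\}\subset\RR^n$ are disjoint as $\theta$ varies. So only countably many of them have positive Lebesgue measure. Exclude these values of $\theta$ for all $n$. The event that $\eps_1,\dots,\eps_n$ are all nonzero has probability $(1-e^{-\lambda h_n})^n$. Given this event, $(U_1,\dots,U_n)$ has a Lebesgue density, and thus $T_n\ne\theta$ almost surely.
\end{proof}

\section{Appendix: estimates for the transition density}

\begin{proof}[Proof of Lemma \ref{l.g}]
For $a=0$, $g^+$ is a gamma density and the claims are immediate. Let $a>0$. With $\omega=(1-a\rho z)^{-1}$,
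\[
\EE e^{z\eps^+}=\Big(\frac{1-a\rho z}{1-\rho z}\Big)^\alpha=\Big(\frac a{1-b\omega}\Big)^\alpha .
\]
So $\eps^+$ is a sum of $k$ independent exponential variables of mean $a\rho$ with probability $a^\alpha b^k\Gamma(\alpha+k)/(\Gamma(\alpha)k!)$, as in \cite[Theorem 2.4]{CS}. Summing the densities over $k\ge1$ gives
\begin{equation}\label{e.g}
g^+(x)=\frac b\rho\Big(a+\frac{bx}\rho\Big)^{\alpha-1}e^{-x/\rho}\,H\Big(\alpha,\frac{bx}{a\rho}\Big),
\end{equation}
where
\[
H(\alpha,r)=(1+r)^{1-\alpha}\,\EE A_{\mathsf N},\qquad A_k=\frac{\Gamma(\alpha+k+1)}{\Gamma(\alpha)\Gamma(k+2)},
\]
and $\mathsf N$ is Poisson with mean $r$.

For complex $\alpha$ in compact subsets of $\{\Re\alpha>0\}$, Stirling's formula gives $|A_k|\asymp(1+k)^{\Re\alpha-1}$. The first two forward differences of $A_k$ are
\[
A_k\frac{\alpha-1}{k+2}\qquad\text{and}\qquad A_k\frac{(\alpha-1)(\alpha-2)}{(k+2)(k+3)},
\]
and $\partial_r^i\EE A_{\mathsf N}$ is the expectation of the $i$th difference at $\mathsf N$. Also $\EE(1+\mathsf N)^t\asymp(1+r)^t$, locally uniformly in $t\in\RR$. Indeed, the upper bound follows from factorial moments for integer $t$ of either sign, and then from H\"older's inequality. The lower bound follows from $\EE(1+\mathsf N)^t\,\EE(1+\mathsf N)^{-t}\ge1$.

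Consequently $|(r\partial_r)^iH|\le C$ for $i=0,1,2$, uniformly in $r\ge0$, and $H\ge c$ for real $\alpha$. Cauchy's estimates give the same upper bounds after differentiation in $\alpha$. So all derivatives of $\log H$ of order one or two in $(\alpha,\log r)$ are bounded. Finally, $a+bx/\rho$ lies between $1$ and $x/\rho$, and the first two derivatives of its logarithm in $\log\rho$ are bounded. All claims now follow from \eqref{e.g}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p.long}]
\emph{Part (i) for $\gamma<1$.} Since $Q_{a,\Theta}$ depends only on $(a,\Theta)$, we may take $\theta=1$, $\lambda=\gamma$ and $h=\log(1/a)$. The time from the last jump in $(0,h]$ to $h$ has the defective density $\gamma e^{-\gamma t}$ on $(0,h)$. Given that this time is $t$, the variable $\eps$ is the sum of $\sigma e^{-t}Y$ and an independent variable. As $f_Y$ has bounded variation,
\[
\int|f_{a,\Theta}(y-u)-f_{a,\Theta}(y)|\,dy\le C|u|\int_0^he^{(1-\gamma)t}dt\le C|u|a^{\gamma-1}.
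\]
By invariance, $\pi$ differs from $\int k_{a,\Theta}(x',\cdot)\pi(x')dx'$ by a nonnegative function of integral $a^\gamma$. Taking $u=a(x-x')$ and integrating over $x'$, we obtain
\[
\int|k_{a,\Theta}(x,y)-\pi(y)|\,dy\le C(1+|x|)a^\gamma .
\]
This proves (i), because $(\sqrt k-\sqrt\pi)^2\le|k-\pi|$.

\smallskip
\emph{A weighted norm.} For the remaining cases fix $r_+=2/(3\rho)$ and $r_-=2/(3\xi)$. Let $w(y)=e^{-2r_+y}$ for $y\ge0$ and $w(y)=e^{2r_-y}$ for $y<0$. Keeping $r_\pm$ and $w$ fixed, we let the parameter vary in a compact neighbourhood of $\Theta$ on which $r_+<1/\rho<2r_+$ and $r_-<1/\xi<2r_-$. The estimates \eqref{e.low}--\eqref{e.der} below are uniform on this neighbourhood, and we drop the parameter from the notation.

For $0\le a\le\frac12$ and $y>0$, restrict the integral in \eqref{e.f} to $[1,2]$. Lemma \ref{l.g} gives $f_a(y)\ge c(y+2)^{-1}e^{-y/\rho}\ge cw(y)$. The case $y<0$ is symmetric. Hence, for almost every $y$,
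\begin{equation}\label{e.low}
\pi(y)\ge cw(y),\qquad k_a(x,y)\ge ce^{-Ca|x|}w(y).
\end{equation}
Let $\Lambda$ be the union of the lines $\Re z=r_+$ and $\Re z=-r_-$, and write $\mathcal LF(z)=\int e^{zy}F(y)dy$. Since $1/w\le e^{2r_+y}+e^{-2r_-y}$, Plancherel's theorem gives
\begin{equation}\label{e.planch}
\int F^2/w\,dy\le C\|\mathcal LF\|_{L^2(\Lambda)}^2
\end{equation}
whenever the transform converges absolutely on $\Lambda$. On $\Lambda$ we have $|z|\ge c$ and $|M(z)|\le C|z|^{-\gamma}$. By \eqref{e.mgf}, the transform of $k_a(x,\cdot)$ is
\[
\mathcal Lk_a(x,z)=G_a(x,z)-a^\gamma e^{axz},\qquad G_a(x,z)=e^{axz}\frac{M(z)}{M(az)}.
\]

Let $0<a\le\frac14$ and $\Lambda_a=\{z\in\Lambda:|z|\le1/a\}$. We claim that for $a/2\le a'\le2a$,
\begin{equation}\label{e.cut}
\big\|\mathcal Lk_{a'}(x,\cdot)-\mathbf 1_{\Lambda_a}G_{a'}(x,\cdot)\big\|_{L^2(\Lambda)}^2\le Ce^{Ca|x|}a^{2\gamma-1}.
\end{equation}
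On $\Lambda_a$, which has length at most $4/a$, the difference has modulus at most $Ce^{Ca|x|}a^\gamma$. Off $\Lambda_a$ write
\[
\frac{1-a'\rho z}{1-\rho z}=a'(1+\omega),\qquad \omega=\frac{1-a'}{a'(1-\rho z)} .
\]
Here $\Re\omega>0$ and $|\omega|\le C/(a|z|)\le C$, so $|(1+\omega)^\alpha-1|\le C/(a|z|)$. The factor containing $\xi$ is treated in the same way. Thus $|M(z)/M(a'z)-(a')^\gamma|\le Ca^{\gamma-1}/|z|$ off $\Lambda_a$, and integration gives \eqref{e.cut}.

If $z\in\Lambda_a$ and $0\le t\le2a$, then $tz$ stays in a compact set on which $M$ is analytic and has no zeros. Therefore
\begin{equation}\label{e.der}
\begin{gathered}
\partial_tG_t(x,z)=zG_t(x,z)\Big(x-\frac{M'(tz)}{M(tz)}\Big),\\
|\partial_tG_t(x,z)|\le C(1+|x|)e^{Ca|x|}|z|^{1-\gamma}.
\end{gathered}
\end{equation}

\smallskip
\emph{Part (i) for $\gamma\ge1$.} We have $G_0=M=\mathcal L\pi$ and $(\sqrt{k_a}-\sqrt\pi)^2\le(k_a-\pi)^2/\pi$. By \eqref{e.low}--\eqref{e.der}, for small $a$ the integral in (i) is at most
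\[
Ce^{\delta|x|}\Big(a^{2\gamma-1}+a^2\int_{\Lambda_a}|z|^{2-2\gamma}|dz|+\int_{\Lambda\setminus\Lambda_a}|z|^{-2\gamma}|dz|\Big).
\]
The bracket is $O(a^{2\gamma-1})$ for $1\le\gamma<\frac32$, $O(a^2\log(1/a))$ for $\gamma=\frac32$, and $O(a^2)$ for $\gamma>\frac32$. In each case it is $O(a^{\min(\gamma,2)})$. This completes the proof of (i), which is the only part used in Corollary \ref{c.cont}.

\smallskip
\emph{Part (ii).} Let $F_n=\sqrt n(k_{a_n',\Theta_n}-k_{a_n,\Theta_n})$, and let $\gamma_n$ be the value of $\gamma$ at $\Theta_n$. We have $a_n'/a_n\to1$. For large $n$ also $\gamma_n\ge2$ and $2\gamma_n-1\ge\gamma$. By \eqref{e.cut}, $\mathcal LF_n(x,\cdot)$ equals
\[
\mathbf 1_{\Lambda_{a_n}}\sqrt n\int_{a_n}^{a_n'}\partial_tG_t(x,\cdot)\,dt
\]
up to an error whose squared norm is at most $Ce^{Ca_n|x|}na_n^\gamma$. Here $G_t$ is taken at $\Theta_n$. By \eqref{e.der}, the displayed term is dominated by $C(1+|v_0|)(1+|x|)e^{Ca_n|x|}|z|^{-1}$, which belongs to $L^2(\Lambda)$. Along $x_n\to x$ it converges pointwise to $v_0(x-\kappa_1)zM(z)$, the transform of $-v_0(x-\kappa_1)\pi'$. By dominated convergence and \eqref{e.planch},
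\[
F_n(x_n,\cdot)/\sqrt w\to-v_0(x-\kappa_1)\pi'/\sqrt w\qquad\text{in }L^2(\RR).
\]
The same bounds give $\|F_n(x,\cdot)/\sqrt w\|_{L^2}\le C(1+|v_0|)(1+|x|)e^{Ca_n|x|}$ for all $x$. Now write
\[
D_n=\frac{F_n}{\sqrt w}\cdot\frac{\sqrt w}{\sqrt{k_{a_n',\Theta_n}}+\sqrt{k_{a_n,\Theta_n}}} .
\]
By \eqref{e.low} the second factor is at most $Ce^{Ca_n|x|}$, which proves the norm bound in (ii). By Corollary \ref{c.cont}, along $x_n\to x$ this factor converges in measure on bounded intervals to $\sqrt w/(2\sqrt\pi)$. Hence $D_n(x_n,\cdot)\to\frac12v_0(x-\kappa_1)s_\Theta\sqrt\pi$ in $L^2(\RR)$.
\end{proof}

\end{document}
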